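# EXTENSION OF SMOOTH CONVEX FUNCTIONS FROM SUBSPACES OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## Synopsis

Conjugate convex functions are used to decide when smooth convex functions and equivalent norms on a closed subspace $Y$ of a real Banach space $X$ have smooth convex extensions. If $X$ has an equivalent norm with modulus of smoothness of power type $p$, $1<p\le2$, then all such norms on $Y$ extend with the same power type if and only if $Y$ is complemented. This characterizes the spaces isomorphic to Hilbert spaces. The loss of exponent in the uncomplemented case is expressed exactly by the Hölder continuity with which linear functionals can be extended, and its worst value is found for the subspaces of $L_s$, $1<s<\infty$. For separable $X$, all Gâteaux smooth equivalent norms extend smoothly if and only if all bounded operators from $Y$ into spaces $C(K)$ extend.

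## Introduction

This paper is concerned with the following question. Let $Y$ be a closed subspace of a Banach space $X$. Can a smooth convex function on $Y$, or a smooth equivalent norm, be extended to one on $X$ which is equally smooth? In the theory of conjugate functions as set out by A. Brøndsted [6], restriction to $Y$ corresponds to minimizing the conjugate over the cosets of $Y^\perp$ (cf. [6], 4.2). For uniform smoothness the question is therefore which uniformly convex functions on a quotient space arise in this way from equally convex ones.

Rotundity properties of norms can be extended under general conditions (M. Fabian [8]). Functions of class $C^1$ can be extended when $X^*$ is separable and convexity is not required (D. Azagra, R. Fry and L. Keener [1]). By a theorem of B. Maurey [14], non-negative continuous quadratic forms extend from every subspace of a space with a 2-smooth norm. On the other hand, V. Zizler [16] found a Gâteaux smooth norm without a Gâteaux smooth extension, and a Hilbertian norm on a subspace of $L_s$, $s<2$, without an extension having a locally Lipschitz derivative. In the latter example the ambient space itself lacks the required smoothness. D. Azagra, E. Le Gruyer and C. Mudarra [2] solved the convex extension problem in superreflexive spaces when the gradients are prescribed as elements of $X^*$. In our problem they are known only along $Y$. We know of no earlier characterization of the subspaces from which smoothness of power type, or Gâteaux smoothness, can be extended.

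Section 1 collects the known results to be used, and Section 2 contains elementary facts on smooth functions and their conjugates. Section 3 deals with the condition

$(S_\alpha)$ *there is a Hölder continuous map of exponent $\alpha$ which assigns to each functional in the unit ball of $Y^*$ an extension in $X^*$.*

The main theorem is proved in Section 4. Let $1<r\le p\le2$, let $X$ have an $r$-smooth norm, and let $Y$ have a $p$-smooth norm. Then every $p$-smooth norm on $Y$ extends to an $r$-smooth norm if and only if $(S_\alpha)$ holds with $\alpha=p'/r'$, the primes denoting conjugate exponents. The same is true for Lipschitz convex functions. For $r=p$ the condition means that $Y$ is complemented. Thus, in a space with a 2-smooth norm, Maurey's theorem carries over from quadratic forms to convex functions with Lipschitz gradient only when a projection exists.

In Section 5 the best exponent is found for $L_s$ and $\ell_s$ when $p\le\min(s,2)$. For example, every 2-smooth norm on a closed subspace of $L_4$ has a $\frac32$-smooth extension, and $\frac32$ cannot be increased. Finally, Section 6 treats Gâteaux smoothness in separable spaces, where weak* continuity takes the place of Hölder continuity.

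## 1. Banach spaces

Throughout, $X$ is a real Banach space and $Y\ne\{0\}$ is a closed subspace. By a *norm* on a Banach space we always mean an equivalent norm. The value of $\xi\in X^*$ at $x$ is written $\xi x$. The restriction map $X^*\to Y^*$ is denoted by $R$, its kernel by $Y^\perp$, and the norm dual to $N$ by $N^*$. We put $p'=p/(p-1)$.

A norm is *$p$-smooth*, $1<p\le2$, if for some $C$
$$\|x+h\|+\|x-h\|-2\le C\|h\|^p\qquad\text{for }\|x\|=1\text{ and all }h .$$
Since the left side is at most $2\|h\|$, the norm is then $r$-smooth for $1<r\le p$. A norm is *$q$-convex*, $2\le q<\infty$, if for some $c>0$
$$\|\tfrac12(x+y)\|\le1-c\|x-y\|^q\qquad\text{for }\|x\|,\|y\|\le1 .$$
A norm is *Gâteaux smooth* if it is Gâteaux differentiable outside the origin.

We shall use the following theorems.

**1.1.** A norm is $p$-smooth if and only if its dual is $p'$-convex, and $q$-convex if and only if its dual is $q'$-smooth. Either property implies reflexivity. The norms of $L_s$ and $\ell_s$, $1<s<\infty$, are $\min(s,2)$-smooth and $\max(s,2)$-convex ([3], [7]).

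**1.2.** For a $q$-convex norm there is a $\kappa>0$ such that
$$\|\tfrac12(x+y)\|^q+\kappa\|x-y\|^q\le\tfrac12(\|x\|^q+\|y\|^q)$$
for all $x,y$ ([3]).

**1.3.** If there is a Lipschitz retraction of a reflexive space onto a closed subspace, then the subspace is complemented ([11]; see also [4], Chapter 7).

**1.4.** A Banach space in which every closed subspace is complemented is isomorphic to a Hilbert space ([13]).

**1.5.** There is a $c>0$ such that for every $n$ the space $\mathbb R^{2n}$ has an $n$-dimensional subspace $K_n$ on which $\|x\|_1\ge c\sqrt{2n}\,\|x\|_2$ ([10]).

**1.6.** A norm with strictly convex dual is Gâteaux smooth, and every separable Banach space has a Gâteaux smooth norm. The gradient of a Gâteaux smooth norm is norm-to-weak* continuous outside the origin ([7], Chapters I and II).

## 2. Smooth and uniformly convex functions

The conjugates of a function $f$ on $X$ and of a function $\varphi$ on $X^*$ are
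$$f^*(\xi)=\sup_{x\in X}\,(\xi x-f(x)),\qquad \varphi^*(x)=\sup_{\xi\in X^*}(\xi x-\varphi(\xi)).$$
We admit the value $+\infty$, and call the set where a function is finite its domain. A continuous convex function is the conjugate of its conjugate ([6], 3.10).

A finite continuous convex function $f$ is *$p$-smooth*, $1<p\le2$, if for some $M>0$
$$f(x+h)+f(x-h)-2f(x)\le M\|h\|^p\qquad\text{for all }x,h.$$
A function $\varphi$ is *$q$-convex* with constant $\kappa>0$ if
$$\varphi(\tfrac12(\xi+\eta))+\kappa\|\xi-\eta\|^q\le\tfrac12(\varphi(\xi)+\varphi(\eta))\qquad\text{for all }\xi,\eta .$$
When applied to norms, these terms keep the meaning given in Section 1. A supremum of $q$-convex functions with a common constant is $q$-convex.

**2.1.** *A $p$-smooth function $f$ is differentiable, and*
$$0\le f(x+h)-f(x)-\nabla f(x)h\le M\|h\|^p.\tag{1}$$
*Further, there is a $c>0$ such that for all $x$ and $\eta$*
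$$\eta x-f(x)+c\|\eta-\nabla f(x)\|^{p'}\le f^*(\eta).\tag{2}$$

*Proof.* Let $\xi$ be a subgradient at $x$. Inserting $f(x-h)\ge f(x)-\xi h$ in the definition gives (1), with $\nabla f(x)=\xi$. Hence
$$f^*(\eta)\ge\eta(x+h)-f(x+h)\ge\eta x-f(x)+(\eta-\xi)h-M\|h\|^p .$$
Taking the supremum over $h$ gives (2).

**2.2.** *Let $\varphi$ be a $q$-convex function on $X^*$ which is bounded below and has a bounded non-empty domain. Then $\varphi^*$ is Lipschitz and $q'$-smooth.*

*Proof.* Clearly $\varphi^*$ is finite, convex and Lipschitz. For $\xi,\eta$ in the domain of $\varphi$,
$$\xi(x+h)-\varphi(\xi)+\eta(x-h)-\varphi(\eta)\le2\varphi^*(x)+(\xi-\eta)h-2\kappa\|\xi-\eta\|^q .$$
The right side is at most $2\varphi^*(x)+M\|h\|^{q'}$, where $M$ depends only on $\kappa$ and $q$. Now take the supremum over $\xi$ and $\eta$.

**2.3.** *Let $N$ be a $p$-smooth norm. Let $\theta$ be a convex function on $[0,\infty)$ whose derivative is bounded, is Lipschitz, and vanishes at $0$. Then $\theta\circ N$ is Lipschitz and $p$-smooth.*

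*Proof.* The function is convex and Lipschitz. Let $L$ bound both $\theta'$ and its Lipschitz constant, and put $t=N(x)$, $u=N(h)$. If $u\ge1$, the second difference is at most $2Lu\le2Lu^p$. If $u\le1$, we add the two inequalities
$$\theta(N(x\pm h))\le\theta(t)+\theta'(t)(N(x\pm h)-t)+\tfrac12Lu^2 .$$
This bounds the second difference by $C\theta'(t)t^{1-p}u^p+Lu^2$, the first term being absent when $t=0$. Since $\theta'(t)\le L\min(t,1)$, the bound is at most $L(C+1)u^p$.

In what follows we put $\theta_0(t)=\sqrt{1+t^2}-1$. The next proposition reduces the extension of norms to that of functions.

**2.4.** *Let $N$ be a norm on $Y$, and let $F$ be a convex extension of $\theta_0\circ N$ to $X$ which is bounded on bounded sets.*

(i) *If $F$ is $r$-smooth and $X$ has an $r$-smooth norm, then $N$ extends to an $r$-smooth norm on $X$.*

(ii) *If $F$ is Gâteaux differentiable and $X$ is separable, then $N$ extends to a Gâteaux smooth norm on $X$.*

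*Proof.* Let $\pi:X\to X/Y$ be the quotient map. By 1.1 or 1.6, $X/Y$ has a norm $|\cdot|$ which is $r$-smooth or Gâteaux smooth, respectively. Put
$$F_0(x)=\tfrac12(F(x)+F(-x)),\qquad G(x)=F_0(x)+\theta_0(|\pi x|),\qquad\lambda=\theta_0(1).$$
Then $F_0\ge0$. The function $G$ is even, convex, Lipschitz on bounded sets and as smooth as $F$, and it equals $\theta_0\circ N$ on $Y$.

The set $\{G\le\lambda\}$ is bounded. Indeed, $|\pi x|$ is bounded on it, so $x=y+z$ with $y\in Y$ and $z$ bounded. Then $y$ is bounded too, because
$$\theta_0(N(y/2))\le\tfrac12(F_0(x)+F_0(-z)).$$
This set is therefore the unit ball of a norm $\tilde N$ extending $N$. Since $G(0)=0$, convexity gives $\tilde N\le\max(1,G/\lambda)$.

Let $\tilde N(x)=1$ and $\xi=\nabla G(x)$. Then $\xi x\ge\lambda$, so $\ell=\xi/(\xi x)$ is bounded independently of $x$. For small $h$ we can write
$$x+h=(1+\ell h)(x+k),\qquad k=\frac{h-(\ell h)x}{1+\ell h},\qquad \xi k=0 .$$
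In case (i), (1) gives $G(x+k)\le\lambda+M\|k\|^r$. Hence
$$\tilde N(x+h)\le1+\ell h+C\|h\|^r$$
for small $h$, uniformly in $x$. Adding the inequalities for $h$ and $-h$ proves (i), the estimate for the remaining $h$ being trivial. In case (ii) the same computation gives $\tilde N(x+th)\le1+t\,\ell h+o(t)$ for each fixed $h$, which proves differentiability.

## 3. Extension of linear functionals

A *section* over a set $A\subseteq Y^*$ is a map $\sigma:A\to X^*$ with $R\sigma(g)=g$ for $g\in A$. For $0<\alpha\le1$, it is *$\alpha$-Hölder with constant $H$* if
$$\|\sigma(g)-\sigma(h)\|\le H\|g-h\|^\alpha\qquad(g,h\in A).$$
Condition $(S_\alpha)$ says that there is an $\alpha$-Hölder section over the unit ball. By dilation there is then one over every bounded set, so the condition does not depend on the norms chosen on $X$ and on $Y$. It implies $(S_\beta)$ for $\beta\le\alpha$. In 3.1 and 3.2 the norm on $Y$ need not be the one induced by $X$.

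**3.1.** *Let $\sigma$ be a section over a set of unit vectors which is $\alpha$-Hölder with constant $H$ and bounded by $H$. Its positively homogeneous extension is a section satisfying*
$$\|\sigma(g)-\sigma(h)\|\le3H\max(\|g\|,\|h\|)^{1-\alpha}\|g-h\|^\alpha .$$

*Proof.* The case where one of the vectors is $0$ is clear. Let $\|g\|\ge\|h\|>0$, and let $\hat g,\hat h$ be the normalized vectors. Then
$$\sigma(g)-\sigma(h)=\|g\|(\sigma(\hat g)-\sigma(\hat h))+(\|g\|-\|h\|)\sigma(\hat h).$$
The assertion follows from $\|\hat g-\hat h\|\le2\|g-h\|/\|g\|$, $\|g-h\|\le2\|g\|$ and $2^\alpha+2^{1-\alpha}\le3$.

**3.2.** *Suppose that $(S_\alpha)$ fails. Let $g_0\in Y^*$ be a unit vector, and let $\lambda,H>0$. Then there is a finite set of unit vectors, all within distance $\lambda$ of $g_0$, over which no section is $\alpha$-Hölder with constant $H$.*

*Proof.* Let $S$ be the set of unit vectors within distance $\lambda$ of $g_0$, and suppose that each finite subset of $S$ containing $g_0$ has such a section. Fix an extension $\xi_0$ of $g_0$. By adding elements of $Y^\perp$ we may assume that all these sections take the value $\xi_0$ at $g_0$. They are then uniformly bounded. A pointwise weak* cluster point, as the finite set increases, is an $\alpha$-Hölder section over $S$.

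The ball with centre $g_0$ and radius $\mu=\frac12\min(\lambda,1)$ lies in the cone generated by $S$. By 3.1 there is an $\alpha$-Hölder section $\sigma$ over this ball. The map $g\mapsto\mu^{-1}(\sigma(g_0+\mu g)-\xi_0)$ then shows that $(S_\alpha)$ holds, a contradiction.

**3.3.** *If $X$ is reflexive, then $(S_1)$ holds if and only if $Y$ is complemented.*

*Proof.* A projection $P$ onto $Y$ gives the linear section $g\mapsto g\circ P$. Conversely, $(S_1)$ and 3.1 give a Lipschitz section $\sigma$ over $Y^*$. Then $\xi\mapsto\xi-\sigma(R\xi)$ is a Lipschitz retraction onto $Y^\perp$. By 1.3 there is a bounded projection $Q$ onto $Y^\perp$, and $I-Q^*$ projects $X$ onto $Y$.

The following is a form of the familiar estimate for nearest point maps (cf. [4], Chapter 2).

**3.4.** *If the norm of $X$ is $p_0$-smooth and $q$-convex, then $(S_\alpha)$ holds for every $Y$ with $\alpha=q'/p_0'$.*

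*Proof.* Put $a=p_0'$, and let $\sigma(g)$ be a norm-preserving extension of $g$. By 1.1 and 1.2, for $g,h$ in the unit ball,
$$\kappa\|\sigma(g)-\sigma(h)\|^a\le\tfrac12(\|g\|^a+\|h\|^a)-\|\tfrac12(g+h)\|^a .$$
The norm of $Y^*$ is $q'$-smooth. Apply 2.3 with $\theta(t)=t^a$ on $[0,1]$, continued by its tangent at $1$. This bounds the right side by $C\|g-h\|^{q'}$.

## 4. Extension of smooth convex functions

We first construct extensions by prescribing their conjugates. Formula (3) below is a conjugate form of the convex envelope formula of [2].

**4.1. Theorem.** *Let $1<r\le p\le2$, let $X$ have an $r$-smooth norm, and suppose that $(S_\alpha)$ holds with $\alpha=p'/r'$. Then every Lipschitz $p$-smooth convex function $f$ on $Y$ extends to a Lipschitz $r$-smooth convex function on $X$.*

*Proof.* We use an $r$-smooth norm on $X$. The domain of $f^*$ is bounded and contains all the gradients of $f$. Let $\sigma$ be a section over it which is $\alpha$-Hölder with constant $H>0$ and bounded by $L$. With $c$ as in (2), define
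$$\Phi(\xi)=\sup_{y\in Y}\Big(\xi y-f(y)+cH^{-r'}\|\xi-\sigma(\nabla f(y))\|^{r'}\Big)\tag{3}$$
for $\|\xi\|\le L$, and $\Phi(\xi)=\infty$ otherwise. By 1.1 and 1.2, $\Phi$ is $r'$-convex. Clearly
$$\Phi(\xi)\ge f^*(R\xi)\ge-f(0).$$
For $g$ in the domain of $f^*$, the Hölder condition and (2) give
$$\Phi(\sigma(g))\le\sup_{y\in Y}\big(gy-f(y)+c\|g-\nabla f(y)\|^{p'}\big)\le f^*(g).$$
Thus $f^*(g)$ is the minimum of $\Phi$ over the extensions of $g$. Consequently $\Phi^*(y)=f^{**}(y)=f(y)$ for $y\in Y$. By 2.2, $\Phi^*$ is the required extension.

The converse is the principal step. A single norm on $Y$ serves to test all exponents.

**4.2. Theorem.** *Let $Y$ have a $p$-smooth norm. Then there is a $p$-smooth norm $N$ on $Y$ with the following property: if $1<r\le p$ and $N$ extends to an $r$-smooth norm on $X$, then $(S_\alpha)$ holds with $\alpha=p'/r'$.*

*Proof.* If $(S_1)$ holds, any $p$-smooth norm will do. We may therefore assume that the set $J$ of those $\alpha\in(0,1]$ for which $(S_\alpha)$ fails is non-empty. Then $Y$ is infinite-dimensional. Choose $\alpha_n\in J$ such that every $\alpha\in J$ satisfies $\alpha_n\le\alpha$ for all large $n$.

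Let $|\cdot|$ denote a $p$-smooth norm on $Y$ and also its dual, which is $p'$-convex. For a unit vector $g\in Y^*$, let $y(g)\in Y$ be a unit vector with $g\,y(g)=1$. Since $\frac12(1+h\,y(g))\le|\frac12(g+h)|$, there is a constant $c$, $0<c\le2^{-p'}$, such that
$$h\,y(g)+c|h-g|^{p'}\le1\qquad\text{for }|g|=1,\ |h|\le1.\tag{4}$$

We shall place a sequence of finite graphs in $Y^*$. The unit ball of $N^*$ will contain all their vertices, while its boundary passes very close to the midpoint of every edge.

a) *The graphs.* Fix a unit vector $g_0\in Y^*$ and put $k_1=1$. Suppose that the integer $k_n$ and the objects of the earlier steps have been chosen.

By 3.2 there is a finite set $A_n$ of unit vectors within distance $2^{-k_n-1}$ of $g_0$ over which no section is $\alpha_n$-Hölder with constant $n$. Choose an integer $l_n>k_n$ such that distinct points of $A_n$ have distance greater than $2^{-l_n}$. The set of vertices is
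$$V_n=A_n\times\{k_n,\dots,l_n\}.$$
For $v=(g,k)$ we write $g_v=g$ and $\varepsilon_v=2^{-k}$. An *edge* is an ordered pair $(u,v)$ of distinct elements of $V_n$ such that
$$\varepsilon_v\in\{\varepsilon_u,\tfrac12\varepsilon_u\},\qquad|g_u-g_v|\le\varepsilon_u .$$
(This is a variant of the hyperbolic filling of a metric space, cf. [5].)

Choose unit vectors $z_v\in Y$ and $e_v\in Y^*$, $v\in V_n$, with $e_uz_v=\delta_{uv}$. We require that each $z_v$ be annihilated by $g_0$, by $A_n$, and by all the functionals $w_t$ defined at earlier steps. This is possible because finitely many functionals have an infinite-dimensional common kernel: take an Auerbach basis in a subspace of this kernel of the appropriate dimension, and extend the coordinate functionals by the Hahn–Banach theorem. Put
$$w_v=(1-\varepsilon_v)g_v+\varepsilon_ve_v .$$
Then
$$|w_v|\le1,\qquad|w_v-g_v|\le2\varepsilon_v,\qquad|w_v-g_0|\le3\cdot2^{-k_n}.$$
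To complete the step, choose an integer $k_{n+1}>l_n$ with $3\cdot2^{-k_{n+1}}\le2^{-p'l_n}$.

For $v\in V_n$ and $t\in V_m$, $t\ne v$, we now have
$$w_vz_v=\varepsilon_v,\qquad w_tz_v=0\ \text{ if }m\le n,\qquad|w_tz_v|\le2^{-p'l_n}\ \text{ if }m>n.\tag{5}$$
The last inequality follows from $w_tz_v=(w_t-g_0)z_v$.

b) *A function attached to each edge.* Let $a=(u,v)$ be an edge in $V_n$, and write $y=y(g_u)$. Then
$$0\le1-w_uy\le2\varepsilon_u,\qquad0\le1-w_vy\le|g_u-w_v|\le\varepsilon_u+2\varepsilon_v\le4\varepsilon_v .$$
Put
$$y_a=y+\frac{1-w_uy}{\varepsilon_u}\,z_u+\frac{1-w_vy}{\varepsilon_v}\,z_v .$$
The two coefficients lie in $[0,2]$ and $[0,4]$, respectively. Using (5), we obtain
$$|y_a|\le7,\qquad w_uy_a=w_vy_a=1.\tag{6}$$
Define on $Y^*$
$$\psi_a(h)=h\,y_a+c|h-g_u|^{p'}-(3\varepsilon_u)^{p'} .$$

We claim that $\psi_a(\pm w_t)\le1$ for every vertex $t$ of every graph. If $t\ne u,v$, then (4) and (5) give
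$$\psi_a(\pm w_t)\le1+6\cdot2^{-p'l_n}-(3\varepsilon_u)^{p'}\le1,$$
since $\varepsilon_u\ge2^{-l_n}$ and $p'\ge2$. If $t$ is $u$ or $v$, then $|w_t-g_u|\le3\varepsilon_u$. Hence (6) gives $\psi_a(w_t)\le1$ and $\psi_a(-w_t)\le-1+c2^{p'}\le0$. This proves the claim.

c) *The norm.* Put
$$\varphi(h)=\sup_a\,\max(\psi_a(h),\psi_a(-h)),\qquad K=\{h\in Y^*:\varphi(h)\le1\},$$
the supremum being taken over the edges of all the graphs. The function $\varphi$ is even and convex, and it is Lipschitz on bounded sets by (6). It tends to infinity with $|h|$, and $\varphi(0)\le c<1$. As $Y$ is reflexive, $K$ is the unit ball of $N^*$ for a norm $N$ on $Y$.

By 1.2, $\varphi$ is $p'$-convex. For $g,h\in K$ we thus have
$$\varphi(\tfrac12(g+h))\le1-c\kappa|g-h|^{p'} .$$
Since $K$ is bounded and $\varphi$ is Lipschitz on $2K$, there is a $\delta>0$, independent of $g$ and $h$, such that
$$(1+\delta|g-h|^{p'})\,\tfrac12(g+h)\in K .$$
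Hence $N^*$ is $p'$-convex, and $N$ is $p$-smooth.

By b), all the $w_t$ belong to $K$. For an edge $a=(u,v)$, the inequality $\psi_a\le1$ on $K$ shows that $N(y_a)\le1+(3\varepsilon_u)^{p'}$. Together with (6), this gives
$$N^*(w_u)\le1,\qquad N^*(w_v)\le1,\qquad N^*(\tfrac12(w_u+w_v))\ge1-(3\varepsilon_u)^{p'}.\tag{7}$$

d) *The consequence of an extension.* Let $\tilde N$ be an $r$-smooth norm on $X$ extending $N$, and put $\alpha=p'/r'\le1$. The constants $C_i$ below are independent of $n$ and of the vertices.

Extend each $w_v$ to a functional $\omega_v$ with $\tilde N^*(\omega_v)\le1$. For an edge $(u,v)$, (7) gives
$$\tilde N^*(\tfrac12(\omega_u+\omega_v))\ge1-(3\varepsilon_u)^{p'} .$$
Since $\tilde N^*$ is $r'$-convex, it follows that $\|\omega_u-\omega_v\|\le C_1\varepsilon_u^\alpha$. Add to $\omega_v$ an extension of $g_v-w_v$ of norm at most $C_2\varepsilon_v$. We obtain extensions $\xi_v$ of $g_v$ such that
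$$\|\xi_u-\xi_v\|\le C_3\varepsilon_u^\alpha\qquad\text{for every edge }(u,v).$$

Define a section over $A_n$ by $\sigma_n(g)=\xi_{(g,l_n)}$. For distinct $g,h\in A_n$, choose $k$ with $2^{-k-1}<|g-h|\le2^{-k}$. Then $k_n\le k<l_n$, and consecutive terms of the sequence
$$(g,l_n),\ (g,l_n-1),\ \dots,\ (g,k),\ (h,k),\ \dots,\ (h,l_n)$$
form an edge in one order or the other. Therefore
$$\|\sigma_n(g)-\sigma_n(h)\|\le3C_3\sum_{j\ge k}2^{-j\alpha}\le C_4|g-h|^\alpha .$$
If $\alpha$ belonged to $J$, we could take $n\ge C_4$ with $\alpha_n\le\alpha$. As $A_n$ has diameter at most $1$, $\sigma_n$ would be $\alpha_n$-Hölder with constant $n$, contrary to the choice of $A_n$. Hence $(S_\alpha)$ holds.

We can now state the main theorem.

**4.3. Theorem.** *Let $1<r\le p\le2$, let $X$ have an $r$-smooth norm, and let $Y$ have a $p$-smooth norm. The following statements are equivalent:*

a) *Every Lipschitz $p$-smooth convex function on $Y$ extends to an $r$-smooth convex function on $X$.*

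b) *Every $p$-smooth norm on $Y$ extends to an $r$-smooth norm on $X$.*

c) *Every $p'$-convex norm on $X^*/Y^\perp$ is the quotient of an $r'$-convex norm on $X^*$.*

d) *$(S_\alpha)$ holds with $\alpha=p'/r'$.*

*Proof.* An $r$-smooth function is bounded on bounded sets by (1), so 2.3 and 2.4 show that a) implies b). By 4.2, b) implies d), and by 4.1, d) implies a). The dual of a restricted norm is the quotient of the dual norm. Since the spaces are reflexive, b) and c) are therefore equivalent by 1.1.

**4.4. Theorem.** *Let $X$ have a $p$-smooth norm, $1<p\le2$. The following statements are equivalent:*

a) *Every $p$-smooth convex function on $Y$ extends to a $p$-smooth convex function on $X$.*

b) *Every $p$-smooth norm on $Y$ extends to a $p$-smooth norm on $X$.*

c) *$Y$ is complemented in $X$.*

*Proof.* By 4.3 with $r=p$, a) implies b), and b) implies $(S_1)$, which gives c) by 3.3. If $P$ is a bounded projection onto $Y$, then $f\circ P$ is a $p$-smooth extension of any $p$-smooth $f$.

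**4.5. Theorem.** *Let $1<p\le2$. A Banach space $X$ is isomorphic to a Hilbert space if and only if every $p$-smooth norm on every closed subspace extends to a $p$-smooth norm on $X$.*

*Proof.* The condition is necessary by 4.4. If it holds, its application to a one-dimensional subspace shows that $X$ has a $p$-smooth norm. Every closed subspace is then complemented by 4.4, and 1.4 applies.

With a loss of exponent, extension is possible from all subspaces.

**4.6. Theorem.** *Let $X$ have a norm which is $p_0$-smooth and $q$-convex. Let $1<p\le2$, and define $r$ by*
$$r'=p'p_0'/q' .$$
*Then every $p$-smooth norm on a closed subspace extends to an $r$-smooth norm on $X$. Likewise, every Lipschitz $p$-smooth convex function on a closed subspace has a Lipschitz $r$-smooth convex extension.*

*Proof.* Since $q'\le2\le\min(p',p_0')$, we have $r\le\min(p,p_0)$. Thus $X$ has an $r$-smooth norm, and the assertions follow from 3.4, 4.1, 2.3 and 2.4.

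*Remark.* By the recent simultaneous renorming theorem of Z. Fang, T. Hu, M. Bao and Q. Liu [9], it suffices in 4.6 that $X$ have one norm which is $p_0$-smooth and another which is $q$-convex. We shall not use this.

## 5. Subspaces of the spaces $L_s$

We shall show that the exponent in 4.6 is best possible for $L_s$ and $\ell_s$ when $p\le\min(s,2)$. No such claim is made for other spaces. The first step is to linearize a section by Gaussian averaging.

**5.1.** *Let $X$ be finite-dimensional, and let $(\cdot|\cdot)$ be an inner product on $Y^*$ with $(g|g)\le\|g\|^2$. Let $\Gamma$ be the corresponding standard Gaussian vector, and put $\mu=(\mathbb E\|\Gamma\|^2)^{1/2}$. If some section over the unit ball is $\alpha$-Hölder with constant $H$, then there is a projection of $X$ onto $Y$ of norm at most $8H\mu^{1-\alpha}$.*

*Proof.* After subtracting its value at $0$, the section is bounded by $H$. Let $\sigma$ be the positively homogeneous extension of its restriction to the sphere. The map
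$$Lg=\mathbb E\,[(g|\Gamma)\,\sigma(\Gamma)]$$
is linear, and $RLg=\mathbb E[(g|\Gamma)\Gamma]=g$.

Let $(g|g)=1$ and $\gamma=(g|\Gamma)$. The reflected vector $\tilde\Gamma=\Gamma-2\gamma g$ has the same distribution as $\Gamma$, so
$$2Lg=\mathbb E\,[\gamma(\sigma(\Gamma)-\sigma(\tilde\Gamma))].$$
By 3.1 and the Cauchy–Schwarz inequality,
$$\|Lg\|\le3H\|g\|^\alpha\,\mathbb E\big[|\gamma|^{1+\alpha}\max(\|\Gamma\|,\|\tilde\Gamma\|)^{1-\alpha}\big]\le3\sqrt6\,H\mu^{1-\alpha}\|g\|^\alpha .$$
Here $\|g\|\ge1$, so $\|g\|^\alpha\le\|g\|$. By homogeneity $\|L\|\le8H\mu^{1-\alpha}$. The adjoint of $L$ is the required projection.

**5.2.** *Let $1<s<\infty$, $s\ne2$, and let $X$ be $\ell_s$ or $L_s[0,1]$. There is a closed subspace $Y$ for which $(S_\alpha)$ fails whenever*
$$\alpha>\alpha(s)=\frac{\min(s',2)}{\max(s',2)} .$$

*Proof.* Put $u=\min(s,s')$ and $d_n=(2n)^{1/u-1/2}$. By 1.5 and Hölder's inequality,
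$$c\,d_n\|x\|_2\le\|x\|_u\le d_n\|x\|_2\qquad(x\in K_n).\tag{8}$$
If $P$ projects $\ell_u^{2n}$ onto $K_n$, and $b_1,\dots,b_{2n}$ is the standard basis, then
$$n=\operatorname{tr}P\le\sum_i\|Pb_i\|_2\le\frac{2n\|P\|}{c\,d_n}.$$
Thus $\|P\|\ge\frac12cd_n$.

Let $Y_n\subseteq\ell_s^{2n}$ be $K_n$ if $s<2$, and $K_n^\perp$ if $s>2$. In the second case, a projection $P$ onto $Y_n$ gives the projection $I-P^*$ onto $K_n$. In both cases, therefore, every projection onto $Y_n$ has norm at least $\frac12cd_n-1$.

Embed the $\ell_s$-sum of the spaces $\ell_s^{2n}$ isometrically in $X$, and let $Y$ be the $\ell_s$-sum of the $Y_n$. Suppose that $(S_\alpha)$ holds with constant $H$. Given $g\in Y_n^*$, compose it with the coordinate projection $Y\to Y_n$, apply the section, and restrict to $\ell_s^{2n}$. This gives a section with constant $H$ for the pair $Y_n\subseteq\ell_s^{2n}$. By 5.1,
$$\tfrac12cd_n-1\le8H\mu_n^{1-\alpha}\qquad\text{for all }n,\tag{9}$$
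where $\mu_n$ belongs to any inner product on $Y_n^*$ admitted in 5.1.

If $s<2$, then (8) allows a choice with $\mu_n\le\sqrt n/c$. Hence (9) implies $\frac1s-\frac12\le\frac12(1-\alpha)$, that is, $\alpha\le2/s'$.

If $s>2$, then $Y_n^*=\ell_u^{2n}/K_n$, and we use the quotient of the $\ell_2$-norm. Now $\Gamma$ is the image of a standard Gaussian vector in $\mathbb R^{2n}$, so $\mu_n\le d_n\sqrt{2n}=(2n)^{1/u}$. Hence (9) implies $\frac1u-\frac12\le\frac1u(1-\alpha)$, that is, $\alpha\le s'/2$.

**5.3. Theorem.** *Let $X$ be $\ell_s$ or $L_s[0,1]$, where $1<s<\infty$ and $s\ne2$. Let $1<p\le\min(s,2)$, and define $r$ by*
$$r'=p'\,\frac{\max(s',2)}{\min(s',2)} .$$
*Every $p$-smooth norm on a closed subspace of $X$ extends to an $r$-smooth norm on $X$. There is a $p$-smooth norm on a closed subspace which extends to no $r_1$-smooth norm with $r_1>r$.*

*Proof.* The first assertion follows from 1.1 and 4.6. For the second, take $Y$ from 5.2 and $N$ from 4.2, and suppose that $N$ has an $r_1$-smooth extension with $r_1>r$. Since $r<p$, we may assume that $r_1\le p$. Then $(S_\alpha)$ holds with $\alpha=p'/r_1'>\alpha(s)$, contrary to 5.2.

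For $s>2$ and $p=2$ the best exponent is thus $r=4(s-1)/(3s-4)$.

## 6. Gâteaux differentiable convex functions

For Gâteaux smoothness there is a result parallel to 4.3 which requires no reflexivity. The equivalence of c) and d) below is due to M. Zippin (see [15]). The use of the gradient of a smooth extension to extend linear functionals goes back to [16].

**6.1. Theorem.** *Let $X$ be separable. The following statements are equivalent:*

a) *Every Lipschitz, Gâteaux differentiable convex function on $Y$ extends to such a function on $X$.*

b) *Every Gâteaux smooth norm on $Y$ extends to a Gâteaux smooth norm on $X$.*

c) *There is a weak\*-to-weak\* continuous section over the unit ball $B$ of $Y^*$.*

d) *For every compact Hausdorff space $K$, every bounded linear operator from $Y$ into $C(K)$ has a bounded linear extension to $X$.*

*Proof.* By 2.4 (ii), a) implies b).

*b) implies c).* Write $Y=\mathbb Ry_0\oplus Y_0$ with $Y_0$ a closed hyperplane. Represent $g\in Y^*$ by the pair $(t,h)$, where $t=gy_0$ and $h=g|_{Y_0}$. Let $y_1,y_2,\dots$ be dense in the unit ball of $Y_0$, and put $Q(h)=\sum_{n\ge1}4^{-n}(hy_n)^2$. The set
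$$\{(t,h):\ t^2+Q(h)+\max(\|h\|-1,0)\le1\}$$
is a bounded, symmetric, weak* closed neighbourhood of $0$ in the norm topology. It is strictly convex because $t^2+Q(h)$ is a strictly convex function. By 1.6 it is the dual ball of a Gâteaux smooth norm $N$.

For $\|h\|\le1$ put
$$\tau(h)=\sqrt{1-Q(h)},\qquad y(h)=\tau(h)y_0+\sum_{n\ge1}4^{-n}(hy_n)y_n .$$
These maps are continuous from the weak* topology to the norm topology, since the series converge uniformly. By the Cauchy–Schwarz inequality, $y(h)$ attains its maximum $1$ on the dual ball at $(\tau(h),h)$. Thus $\nabla N(y(h))=(\tau(h),h)$.

Let $\tilde N$ be a Gâteaux smooth extension of $N$, and let $\xi_0$ extend $(1,0)$. Then
$$\sigma(t,h)=\nabla\tilde N(y(h))+(t-\tau(h))\xi_0$$
is a section over $B$, and it is weak* continuous by 1.6.

*c) implies a).* The section $\sigma$ is bounded, since its range is weak* compact. Let $f$ be as in a). We may assume that its Lipschitz constant is at most $1$, so that the domain of $f^*$ lies in $B$. Put
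$$f_1(x)=\max_{g\in B}\,(\sigma(g)x-f^*(g)).$$
The maximum exists by weak* compactness and upper semicontinuity, and $f_1$ is a Lipschitz convex extension of $f$.

At $y\in Y$ the only maximizer is $g=\nabla f(y)$. Let $h\in X$ and $t_k\downarrow0$, and let $g_k$ be a maximizer at $y+t_kh$. Every weak* cluster point of $(g_k)$ is a maximizer at $y$, so $g_k\to g$ weak*. From
$$f_1(y+t_kh)-f_1(y)\le t_k\,\sigma(g_k)h$$
we see that the one-sided derivative in each direction $h$ is at most $\sigma(g)h$. Hence $f_1$, as a function on $X$, is Gâteaux differentiable at every point of $Y$.

To smooth $f_1$ outside $Y$ we use the standard averaging over a compact cube, with a variable radius. Let $(x_n)$ be dense in the unit ball of $X$, let $U_n$ be independent and uniformly distributed on $[-1,1]$, and put
$$Z=\sum_{n\ge1}2^{-n}U_nx_n,\qquad f_2(x,t)=\mathbb E\,f_1(x+tZ).$$
The function $f_2$ is Lipschitz and convex on $X\times\mathbb R$. It is even in $t$, and therefore non-decreasing in $t\ge0$.

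Let $t>0$. A convex function of one variable is differentiable outside a countable set. Conditioning on all the variables but one, we see that almost surely $f_1$ has a two-sided derivative at $x+tZ$ in every direction $x_n$. It is then Gâteaux differentiable there. By dominated convergence, $f_2$ is Gâteaux differentiable at $(x,t)$.

Give $X/Y$ a Gâteaux smooth norm, and put
$$d(x)=\theta_0(|\pi x|),\qquad F(x)=f_2(x,d(x)),$$
with $\pi$ the quotient map. Since $d$ is convex and non-negative, $F$ is a Lipschitz convex extension of $f$. Outside $Y$ it is Gâteaux differentiable by the chain rule, which applies because $f_2$ is Lipschitz. At $y\in Y$ it is Gâteaux differentiable because $f_1\le F\le f_1+Cd$ and $d(y+th)=O(t^2)$.

*c) and d) are equivalent.* Given $\sigma$ and an operator $T:Y\to C(K)$ of norm at most $1$, the formula $(\tilde Tx)(k)=\sigma(T^*\delta_k)x$ defines an extension. Conversely, if $\tilde T$ extends the canonical embedding of $Y$ in $C(B)$, where $B$ has the weak* topology, then $g\mapsto\tilde T^*\delta_g$ is a weak* continuous section.

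*Remark.* Statement d) holds for every closed subspace of $c_0$ ([12]) and of $\ell_s$, $1<s<\infty$ ([15]). Thus in $\ell_s$, $s\ne2$, Gâteaux smoothness of norms can always be preserved by extension, whereas by 5.3 their power type cannot.
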